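\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{A Min-max Algorithm That Is Nearly Optimal\\ for Every Refutation Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask how many elements of an arbitrary $n\times k$ matrix a randomized algorithm must read, on average, to find $\min_i\max_j A_{ij}$ without error. The pattern of the matrix records which columns refute which rows. For every pattern we determine, up to a logarithmic factor, the cost of the best algorithm designed for the matrices that contain a permuted copy of it. A single algorithm, which knows nothing about the pattern, attains this bound. If $\tau$ columns suffice to refute all rows, its cost is also at most a constant times the cost of alpha-beta pruning with the best order of rows and columns, plus $O(k\tau)$. In terms of $\tau$ alone, the optimal worst-case cost is $\Theta((n+k)\tau)$. For $b$-ary game trees in which both players can play optimally with $\tau$ killer moves per node, the optimal branching factor is $\Theta(\sqrt{\tau b})$.
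\end{abstract}

\section{The Min-max Problem}

We want to find $v=\min_i\max_j A_{ij}$ for a real matrix with $n$ rows and $k$ columns. Reading an element costs one unit, and all other work is free. The usual min-max algorithm, which is alpha-beta pruning of depth two, goes through the rows one by one. It abandons a row as soon as it meets an element greater than the least row maximum found so far. Consider the matrix
$$
\begin{matrix}
 6 & \mathbf{13} & 2 & 9\\
 3 & 8 & 1 & \mathbf{15}\\
 7 & 5 & 10 & \mathbf{14}\\
 11 & 4 & 12 & \mathbf{16}
\end{matrix}
$$
Here $v=13$, and bold type marks the elements that are at least $v$. We call them refutations. The usual algorithm reads all 16 elements. It would read 7 if it began every row with the last column.

Cis{\l}o \cite{cislo} calculated the mean cost of this algorithm for independent uniform elements. For large square matrices it is roughly $nk/\log n$. Deep trees with independent leaves are treated in \cite{km,pearl,tarsi}, and the randomized worst case in \cite{sw}. With independent elements, a column that has refuted one row is no more likely than any other to refute the next. Game programs rely on the opposite experience: the killer and history heuristics \cite{an,sch} try first the moves that have already caused cutoffs.

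Our question is how much such learning can save on an arbitrary matrix, when neither $v$ nor the good columns are known. We define an explicit quantity $\Phi$ from the positions of the refutations. Any algorithm that never errs needs $\Omega(\Phi)$ reads on some matrix containing a permuted copy of these positions. One randomized algorithm needs, on every matrix, at most a logarithmic factor more than $\Phi$. The same algorithm is within a constant factor of the best fixed order, apart from an unavoidable term $O(k\tau)$, where $\tau$ is the least number of columns that contain a refutation of every row. The precise statements are collected in Section~\ref{results}.

The closest earlier results are of three kinds.
\begin{itemize}
\item A matrix with a strict saddle point has $\tau=1$. Such a point can be found with $O(n+k)$ reads \cite{bcf}, and even in linear time \cite{dhj,dal}.
\item For the distance matrix of a graph, $v$ is the radius and $\tau$ is the size of the smallest radius certificate of Dragan, Ducoffe, Habib and Viennot \cite{ddhv}. Their Monte Carlo algorithm reads $O(\tau\log^3 n)$ whole rows, that is, $O(n\tau\log^3 n)$ elements. Counting single elements, we obtain the optimal order $(n+k)\tau$ for all matrices.
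\item When the refutations are known, choosing the best order of columns is the min-sum set cover problem \cite{flt}. It can be learned online up to a constant factor \cite{flps,gt}. In these works a refutation is recognized when it is read, which in our problem means that $v$ is given. When only the elements read are observed, the additive loss in \cite{gt} grows like $n^{2/3}$ times a power of $k$.
\end{itemize}

Several ideas below are borrowed. Competing with algorithms that know the input up to a permutation comes from work on instance optimality \cite{abc,gkn}. Our benchmark differs in that further refutations may be added to the input. Always working on the row with the least known maximum is best-first search, as in SSS* \cite{sto}. Our learning rule is related to Clarkson's doubling of weights \cite{cla} and to bandit algorithms with non-exponential weights \cite{ab,fos}.

\section{Two benchmarks}

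Call a row \emph{optimal} if its maximum is $v$. The set of refutations of row $i$ is
$$
S_i=\begin{cases}\{j: A_{ij}=v\} & \text{if row $i$ is optimal,}\\
\{j: A_{ij}>v\} & \text{otherwise.}\end{cases}
$$
For distinct elements this is simply $\{j:A_{ij}\ge v\}$. The \emph{pattern} of $A$ is the list of nonempty sets $P=(S_1,\dots,S_n)$. Let $\tau$ be the least size of a set of columns that meets every $S_i$.

The first benchmark is the best fixed order. Given an order of the columns, let $p_i$ be the position of the first member of $S_i$, and put
$$
\sigma=\min_{\text{orders}}\ \sum_{i=1}^n p_i .
$$
Clearly $n\le\sigma\le n\tau$. The usual algorithm leaves row $i$ only after reading a member of $S_i$. So it makes at least $\sigma$ reads, however the rows and columns are arranged. If there is just one optimal row, the best arrangement costs at most $\sigma+k$.

The second benchmark admits all algorithms. By an \emph{algorithm} we mean a possibly randomized procedure that returns $v$, with probability one, for every $n\times k$ matrix. Its \emph{cost} on a matrix is the mean number of reads. Write $P\preceq P'$ if the rows and columns of $P$ can be permuted so that $S_i\subseteq S_i'$ for all $i$. Define
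$$
Q(P)=\inf_{\text{algorithms}}\ \sup\{\text{cost on }A:\ P\preceq\text{pattern of }A\}.
$$
The algorithm in this infimum may be designed for $P$. Suppose that some algorithm obeys a cost bound $f(\text{pattern})$ that is invariant under permutations and does not increase when refutations are added. Then $Q\le f$. Thus to compete with $Q$ is to compete with all such bounds at once.

We shall estimate $Q$ as follows. For a nonempty set $R$ of rows, let $c_j(R)$ be the number of $i\in R$ with $j\in S_i$. Let $\lambda(R)$ be the positive root of
\begin{equation}\label{lam}
\sum_{j=1}^k\bigl(c_j(R)-\lambda\bigr)_+^2=k\lambda ,
\end{equation}
where $x_+=\max(x,0)$. The root is unique because the left side is positive at $0$ and nonincreasing. Put
\begin{equation}\label{phi}
\Phi=k+\max_{R\neq\emptyset}\frac{|R|^2}{\lambda(R)} .
\end{equation}
Since $\lambda(R)<\max_j c_j(R)\le|R|$, we have $\Phi\ge n+k$. None of $\sigma$, $\tau$, $\Phi$ increases when $P$ is replaced by $P'\succeq P$.

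\section{The Algorithm}\label{alg}

The basic component is a \emph{scanner} with a parameter $t\ge1$. It receives one row in each round and reads part of it. It keeps the number $s$ of the round and an \emph{age} $y_j$ for each column. Initially $s=0$ and all ages are infinite.

\begin{verbatim}
SCAN(row)
    s=s+1
    FOR j=1 TO k
        y[j]=y[j]+1
        with probability min(1, t/k + t/y[j]) read row[j]
    IF nothing was read THEN RETURN -infinity
    w = column of the largest element just read
    y[w]=min(y[w]/2, s)
    RETURN row[w]
\end{verbatim}
The coins are independent, and ties go to the smaller column index. We say that column $w$ \emph{wins} the round. A finite age never exceeds $s$. So the first win of a column sets its age to $s$, and every later win halves it.

For each row we keep a \emph{key}, the largest element seen in it. The \emph{lowest} row is the one whose pair (key, row index) is lexicographically least.

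\begin{verbatim}
RUN(L,B)
    create new scanners 0,...,L; scanner l has t=2^l
    FOR i=1 TO n
        key[i]=-infinity, level[i]=0
    WHILE this run has made fewer than B reads
        i = lowest row
        x = SCAN(A[i]) by scanner number level[i]
        key[i]=max(key[i], x)
        level[i]=min(level[i]+1, L)
    i = lowest row
    read the whole row i
    IF its maximum = key[i] THEN output key[i] and HALT

MAIN
    FOR L=0,1,2,...
        RUN(L, 100*k*2^L)
        RUN(ceil(log2(k)), 100*k*2^L)
\end{verbatim}
An element read twice is counted twice. The output is always correct: it is the maximum of one row, and it does not exceed the key of any other row. Let $M(A)$ denote the cost of \texttt{MAIN} on $A$.

\section{Recursion}

We first study a single scanner during $T$ rounds. Unless we say otherwise, the row offered in a round may depend on the earlier rounds and on outside randomness.

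\begin{lemma}\label{cost}
The probabilities used in $T$ rounds always sum to at most $3tT$. Hence the mean number of reads is at most $3tT$.
\end{lemma}

\begin{proof}
The terms $t/k$ contribute $tT$. Take a column that first wins in round $s$ and wins $u$ more times. In each round after $s$, its age rises from $y-1>0$ to $y$, and $1/y\le\ln y-\ln(y-1)$. The age starts at $s$, is halved $u$ times, and ends at a value at most $T$. So the terms $1/y$ of this column sum to at most $\ln(T/s)+u\ln2$. Different columns have different $s$, and there are at most $T$ wins. The sum over all columns is therefore at most $\ln(T^T/T!)+T\ln2\le2T$.
\end{proof}

Sort the columns of the current row by decreasing value, with ties resolved as before. A column is \emph{missed} if neither it nor any column before it is read. Given a nonempty initial segment $S$ of this order, we say that the round \emph{fails} if no column of $S$ is read. In that case every column of $S$ is missed. For a row $i$ of $A$ we always take $S=S_i$. For a vector $\rho$ we write $\rho(S)=\sum_{j\in S}\rho_j$.

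\begin{lemma}\label{miss}
\textup{(a)} The mean number of misses of any given column is at most $(k+2T)/t$.

\textup{(b)} Suppose that the $T$ rows, with segments $S_1,\dots,S_T$, are fixed in advance. For all $\rho_1,\dots,\rho_k\ge0$, the mean number of failures is at most
\begin{equation}\label{F}
F(\rho)=\sum_{i=1}^T e^{-\rho(S_i)}+\frac{2T}{t}\sum_j\rho_j+\frac{k}{2t}\sum_j\rho_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $t\ge k$, everything is read, so let $p=t/k<1$. Toss the coins of each round in the sorted order. Call a toss \emph{decisive} if no head has yet appeared in that round. A decisive tail is a miss, and a decisive head is a win.

While column $j$ has infinite age, take its decisive tosses from a private sequence of $p$-coins drawn beforehand. Only the number of tails before the first head matters. We may write this number as
$$
\left\lfloor\frac{\xi_j}{-\ln(1-p)}\right\rfloor\le\frac{k\xi_j}{t},
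$$
where $\xi_1,\dots,\xi_k$ are independent exponential variables of mean 1. It bounds the number of misses of $j$ at infinite age.

Now condition on $\xi=(\xi_1,\dots,\xi_k)$. All other coins are still fresh. A miss at a finite age $y$ can occur only in a decisive toss whose probability of a head is less than 1. That probability is then at least $t/y$, and a head lowers the age by $y/2$. So each such toss lowers the age by at least $t/2$ in conditional mean. The total decrease of a finite age is at most $T$, since it starts at some $s$, gains $T-s$, and stays positive. Hence the mean number of such tosses is at most $2T/t$, and
\begin{equation}\label{cond}
\E[\text{misses of }j\mid\xi]\le\frac{k\xi_j+2T}{t}.
\end{equation}
Taking the mean proves (a).

For (b), let $H=\{j:\xi_j\le\rho_j\}$. If round $i$ fails, then either $S_i\cap H=\emptyset$ or a column of $H$ is missed. The first event has probability $e^{-\rho(S_i)}$. Sum (\ref{cond}) over $j\in H$, and use $\Pr(j\in H)\le\rho_j$ and $\E[\xi_j\mathbf 1_{j\in H}]\le\rho_j^2/2$.
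\end{proof}

The best choice of $\rho$ leads to the quantity $\Phi$.

\begin{lemma}\label{dual}
For any $T$ distinct rows of $A$,
$$
\min_{\rho\ge0}F(\rho)\le\frac T4+\frac{9600\,\Phi}{t}.
$$
\end{lemma}

\begin{proof}
Put $\alpha=2T/t$ and $\beta=k/t$. Let $\rho$ be the minimizer and $z_i=\rho(S_i)$. Differentiation gives
\begin{equation}\label{kkt}
\sum_{i:\,j\in S_i}e^{-z_i}\le\alpha+\beta\rho_j ,
\end{equation}
with equality when $\rho_j>0$. Multiplying by $\rho_j$ and summing, we get
\begin{equation}\label{sum}
\alpha\sum_j\rho_j+\beta\sum_j\rho_j^2=\sum_i z_ie^{-z_i}\le\frac Te .
\end{equation}
Let $R=\{i:z_i\le4\}$ and $m=|R|$. The equality in (\ref{sum}) yields
$$
F(\rho)\le\sum_i(1+z_i)e^{-z_i}\le m+5e^{-4}T\le m+\frac T8 .
$$
If $m\le T/8$, we are done. Otherwise put $\lambda_0=1200\,T/t\ge55\alpha$. By (\ref{kkt}) and $e^4<55$, we have $c_j(R)\le55(\alpha+\beta\rho_j)$. So (\ref{sum}) gives
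$$
\sum_j\bigl(c_j(R)-\lambda_0\bigr)_+^2\le55^2\beta^2\sum_j\rho_j^2\le\frac{55^2}{e}\,\frac{kT}{t}<k\lambda_0 .
$$
Therefore $\lambda(R)\le\lambda_0\le9600\,m/t$. It follows that $\Phi\ge m^2/\lambda(R)\ge mt/9600$, which is the required bound on $m$.
\end{proof}

We turn to \texttt{RUN}$(L,B)$. Let $i^*$ be the first optimal row. Call row $i$ \emph{live} if its pair (key, $i$) is less than $(v,i^*)$. Reading a member of $S_i$ ends the life of row $i$. As long as a live row exists, the lowest row is live. When none exists, the lowest row is $i^*$ and its key is $v$, so the final test succeeds.

Let $W$ be the number of reads spent on live rows when the loop is allowed to go on for ever. We have just seen that the run finds $v$ whenever $W<B$.

To estimate $W$, compare the run with $L$ complete passes. In pass $l=0,\dots,L-1$, scanner $l$ receives all $n$ rows, sorted by the pairs $(K_l(i),i)$. Here $K_l(i)$ is the key of row $i$ after the first $l$ passes. Each scanner uses the same random numbers in both processes.

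We claim that, in the run, each scanner $l<L$ receives an initial part of its pass and gives the same answers. Suppose that this holds so far, and that row $i$ is now chosen at level $l<L$. A row $i'$ not yet seen by scanner $l$ has some level $l'\le l$ and key $K_{l'}(i')\le K_l(i')$. If it preceded $i$ in pass $l$, it would now be lower than $i$. Hence $i$ is the next row of the pass, and the claim follows by induction.

Let $N_l$ be the number of live rows after $l$ passes, and let $n_l=\E N_l$, so that $n_0=n$. For $l<L$ these rows come first in pass $l$. They and their order are determined by the earlier passes, so we may treat them as fixed in advance. Lemmas \ref{miss}(b) and \ref{dual} give the first recursion,
\begin{equation}\label{rec1}
n_{l+1}\le\frac{n_l}4+\frac{9600\,\Phi}{2^l}.
\end{equation}
Next take the order of columns that attains $\sigma$, and let $r(u)$ be the number of rows with $p_i>u$. A failure on a row with $p_i\le2^l/8$ is a miss of a column whose position is at most $2^l/8$. Lemma \ref{miss}(a), summed over these columns, gives the second recursion,
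\begin{equation}\label{rec2}
n_{l+1}\le\frac{n_l}4+\frac k8+r(2^l/8).
\end{equation}

\section{Calculations}

A run makes at most $B+2k$ reads, and $B$ doubles from one stage of \texttt{MAIN} to the next. Suppose that each stage with $B\ge B_0$ finds $v$ with probability at least $3/4$. The stages are independent, so summing a geometric series gives
\begin{equation}\label{stage}
M(A)=O(k+B_0).
\end{equation}
Each of the two runs of a stage supplies a value of $B_0$. In both cases we put $Z=\sum_{l=0}^L2^ln_l$.

First let $L=\lceil\log_2k\rceil$. The last scanner reads whole rows, so it spends at most $kN_L$ reads on live rows. Lemma \ref{cost} gives $\E W\le3Z$. From (\ref{rec1}) and $n\le\Phi$ we get $2^ln_l\le38400\,\Phi$ by induction. Also $n_l\le n$ and $2^L<2k$. Hence
$$
Z\le\sum_{l=0}^L\min(2^ln,\ 38400\,\Phi)=O\Bigl(\Phi\log\Bigl(2+\frac{nk}\Phi\Bigr)\Bigr).
$$
By Markov's inequality we may take $B_0=12Z$, and so
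\begin{equation}\label{up1}
M(A)=O\Bigl(\Phi\log\Bigl(2+\frac{nk}\Phi\Bigr)\Bigr).
\end{equation}

Now consider the run with $t=2^L$ and $B=100kt$. We have
$$
\sum_{l\ge0}2^l\,r(2^l/8)=\sum_i\ \sum_{l:\,2^l<8p_i}2^l\le16\sigma .
$$
Multiplying (\ref{rec2}) by $2^{l+1}$ and summing over $l<L$, we obtain $Z\le n+Z/2+kt/4+32\sigma$. Thus
\begin{equation}\label{Z}
Z\le66\sigma+kt/2 .
\end{equation}

The last scanner may now receive the same row many times. Condition on the random numbers of the other scanners, and put $T=2(N_L+k)$. If round $T$ of the last scanner is spent on a live row, then so are all its earlier rounds. At most $N_L$ of these rounds succeed, so at least $T/2$ fail. Fix $\tau$ columns that meet every $S_i$. Each failure is a miss of one of them, and by Lemma \ref{miss}(a) the mean number of such misses is at most $3\tau T/t$. The event in question therefore has probability at most $6\tau/t$.

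Outside this event, $W$ is at most the number of reads in the first $N_l$ rounds of each scanner $l<L$ and the first $T$ rounds of the last scanner. By Lemma \ref{cost} and (\ref{Z}), this number has mean at most $6Z+6kt\le396\sigma+9kt$. Hence
$$
\Pr(W\ge B)\le\frac{6\tau}t+\frac{4\sigma}{kt}+\frac9{100},
$$
which is less than $1/4$ for $t\ge40(\tau+\sigma/k)$. By (\ref{stage}),
\begin{equation}\label{up2}
M(A)=O(\sigma+k\tau).
\end{equation}

\section{Lower bounds}

We use matrices of zeros and ones that have a 1 in every row. For them $v=1$, and the refutations are exactly the ones. An algorithm must read a 1 in every row, since otherwise the rest of that row could be zero. It must also read some row completely, since otherwise every row could hide a 2. In particular,
\begin{equation}\label{lowk}
Q(P)\ge k .
\end{equation}
By averaging over the coins, it is enough to bound the mean cost of a deterministic algorithm on a random matrix whose pattern is $\succeq P$. We may assume that no element is read twice.

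For a nonempty set $R$ of rows of $P$, define a random matrix $X(R)$ as follows. Its first $\lceil|R|/2\rceil$ rows are called \emph{hard}. They are the indicator vectors of sets $S_i$, with the indices $i$ drawn from $R$ uniformly without replacement. The other rows consist of ones. Finally, the columns are permuted uniformly at random. The pattern of $X(R)$ is always $\succeq P$.

We use the following observation twice.

\begin{quote}
$(*)$ Fix a hard row, and condition on the column permutation and on the indices of the other hard rows. Its index is uniform on the set $U$ of the $\lfloor|R|/2\rfloor+1$ unused indices. Up to its first 1, the row is read in an order that does not depend on this index.
\end{quote}
The last statement holds because, until that moment, the algorithm has seen only zeros in the row.

\begin{lemma}\label{lowsigma}
$Q(P)\ge\sigma/8$.
\end{lemma}

\begin{proof}
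Let $R$ contain all rows, and write $\sigma(U)$ for the value of $\sigma$ on the rows in $U$. By $(*)$, the conditional mean cost of a hard row is at least $\sigma(U)/|U|$. The set $U$ is a uniform subset of size $\lfloor n/2\rfloor+1$. It can be coupled with a set $U'$ of the same distribution so that $U\cup U'=R$. Interleaving their best orders gives $\sigma\le2\sigma(U)+2\sigma(U')$, and so $\E\sigma(U)\ge\sigma/4$. There are $\lceil n/2\rceil\ge|U|/2$ hard rows.
\end{proof}

The next proof shows that a column which refutes few rows is expensive to use, while the columns which refute many rows are expensive to find.

\begin{lemma}\label{lowphi}
For every nonempty set $R$ of rows, $Q(P)\ge\frac12\,10^{-6}\,|R|^2/\lambda(R)$.
\end{lemma}

\begin{proof}
Write $m=|R|$, $c_j=c_j(R)$ and $\lambda=\lambda(R)$. Call column $j$ of $P$ \emph{heavy} if $c_j>2\lambda$, and \emph{light} otherwise. A heavy column has $c_j\le2(c_j-\lambda)$. Since the $c_j$ are integers, (\ref{lam}) gives
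\begin{equation}\label{heavy}
\sum_{j\text{ heavy}}c_j^2\le4k\lambda,\qquad
\sum_{j\text{ heavy}}c_j\le2k,\qquad
\sum_jc_j\le6k\lambda .
\end{equation}
Give weight $g_j=1+c_j$ to a heavy column and $g_j=1$ to a light one. Then
$$
\sum_jg_j\le3k,\qquad\sum_{i\in R}g(S_i)=\sum_jc_jg_j\le10k\lambda .
$$

We select a subset $R'$ of $R$. If $m\ge4k$, keep the rows that contain no heavy column. If $m<4k$, keep the rows with $g(S_i)\le D$, where $D=20k\lambda/m$. In both cases $|R'|\ge m/2$. Thus $X(R')$ has between $m/4$ and $m$ hard rows, and $|U|\ge m/4$ in $(*)$.

Put $\delta=10^{-3}$, $u=\delta m/\lambda$ and $B=\delta^2m^2/\lambda$. Stop the algorithm on $X(R')$ after at most $B$ reads. Every hard row in which it has found a 1 is of at least one of three kinds:
\begin{enumerate}
\item more than $u$ of its elements have been read;
\item its first 1 was found within its first $u$ reads, in a light column;
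\item its first 1 was found in a heavy column.
\end{enumerate}
There are at most $B/u=\delta m$ rows of the first kind. By $(*)$, a hard row is of the second kind with probability at most $2\lambda u/|U|\le8\delta$. We shall show that the mean number of rows of the third kind is at most $17920\,\delta^2m$. The three means then add up to less than $m/8$. So, with probability at least $1/2$, no 1 has been found in some hard row, and the mean cost is at least $B/2$.

If $m\ge4k$, there are no rows of the third kind. Let $m<4k$, and condition on the indices of all hard rows. Let $\pi(a)$ be the column of $P$ that stands at position $a$. A \emph{question} $(a,S)$ asks whether $\pi(a)\in S$. If so, $\pi(a)$ is disclosed, and we call both $a$ and $\pi(a)$ \emph{revealed}. If not, the pairs $(a,j)$ with $j\in S$ are \emph{excluded}.

We simulate the algorithm by questions. A read of a hard row with index $i$ at an unrevealed position $a$ becomes the \emph{ordinary} question $(a,S_i)$. The exception is the $q$-th such read at $a$, where $q=\lceil k/(4D)\rceil$. It becomes the \emph{full} question $(a,\{1,\dots,k\})$. The results of all other reads are already known. There are at most $B$ ordinary questions and at most $B/q\le4DB/k$ full ones. We interrupt the simulation once more than $k/4$ columns are revealed.

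Call a column \emph{exposed} once it has belonged to the sets of more than $k/4$ ordinary questions. The exposed columns have total weight at most $4DB/k$. We claim that, just before a question at position $a$, every column $j$ that is not exposed satisfies
\begin{equation}\label{switch}
\Pr(\pi(a)=j\mid\text{earlier answers})\le4/k .
\end{equation}
Indeed, $\pi$ is uniform among the bijections that contain the revealed pairs and avoid the excluded ones. Take such a bijection with $\pi(a)=j$, and exchange its values at $a$ and $a'$, allowing $a'=a$. The result is again admissible unless $a'$ is revealed, or $(a',j)$ is excluded, or $(a,\pi(a'))$ is excluded. Each obstacle rules out at most $k/4$ positions $a'$, the last one because $|S_i|\le D$ and $(q-1)D\le k/4$. So at least $k/4$ exchanges are possible. The new bijection determines both $a'$, which is the position of $j$, and the old bijection. This proves (\ref{switch}).

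Let $G$ be the total weight of the revealed columns at the end of the simulation. Counting the exposed columns separately and applying (\ref{switch}) to the others, we get
$$
\E G\le\frac{4DB}k+\frac4k\Bigl(BD+\frac{4DB}k\cdot3k\Bigr)=\frac{56DB}k=1120\,\delta^2m .
$$
If the simulation is not interrupted, every row of the third kind contains a revealed heavy column, so there are at most $G$ such rows. If it is interrupted, then $16G>4k>m$. In either case there are at most $16G$ such rows, and $16\cdot1120=17920$.
\end{proof}

Randomization is essential for our upper bounds.

\begin{lemma}\label{det}
Let $\tau_0\ge1$ be an integer. Every deterministic algorithm reads at least $kn^{1-1/\tau_0}$ elements of some matrix with $\tau\le\tau_0$.
\end{lemma}

\begin{proof}
Let $z=\lceil kn^{-1/\tau_0}\rceil-1<k$. Answer 0 to the first $z$ reads in each row and 1 to all later reads, and set the unread elements to 1. Every row of the resulting matrix contains a 1, so the algorithm has made at least $n(z+1)$ reads. Now choose $\tau_0$ columns independently and uniformly. They all carry zeros in a given row with probability at most $(z/k)^{\tau_0}<1/n$. Hence some choice meets every $S_i$.
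\end{proof}

\section{Deep trees}\label{trees}

Take a complete $b$-ary game tree of even height $h\ge2$, with real leaves and value $v$. MIN moves at the root, the players alternate, and the moves at each node are labelled $1,\dots,b$. We count the leaves read.

In this section $\tau$ is an integer with $1\le\tau\le b$. We say that the tree \emph{has $\tau$ killers} if each player has a strategy that guarantees $v$ and has the following property. At every node of the opponent that has height at least 2 and can be reached under the strategy, the replies to the $b$ moves use at most $\tau$ different labels. These labels may change from node to node. Nothing is assumed about the rest of the tree.

Fix $t\ge1$. We define a randomized procedure $\mathrm{LOW}(x)$, for leaves and MIN nodes $x$, whose result never exceeds the value of $x$. At height 0 or 1 it evaluates $x$ exactly. At a greater height it regards the grandchildren $x_{ij}$ as a $b\times b$ matrix, in which reading element $(i,j)$ means a new call of $\mathrm{LOW}(x_{ij})$. It creates one scanner with parameter $t$ and keys equal to $-\infty$. In each of $16b$ rounds it scans the lowest row and updates its key. Then it returns the least key. By Lemma \ref{cost}, each such pair of levels multiplies the bound on the mean cost by at most $48tb$.

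\begin{lemma}\label{low}
Suppose that the tree has $\tau$ killers and $t\ge44\tau$. If a leaf or MIN node $x$ can be reached under the strategy of MAX, then $\Pr(\mathrm{LOW}(x)\ge v)\ge1/2$.
\end{lemma}

\begin{proof}
We use induction on the height, the cases 0 and 1 being clear. For the analysis, let the results of all $b$ calls of a round be drawn before the coins of the scanner. Call the round \emph{lucky} if the call for the reply prescribed by the strategy gives at least $v$. By induction, the number of lucky rounds dominates a binomial variable with parameters $16b$ and $1/2$. By Chebyshev's inequality, it is less than $4b$ with probability at most $1/4$.

If $\mathrm{LOW}(x)<v$, every round was spent on a row with key below $v$. A lucky round then either raises that key to at least $v$, which happens at most $b$ times, or is a miss of one of the $\tau$ labels. So $4b$ lucky rounds force $3b$ such misses. By Lemma \ref{miss}(a), their mean number is at most $33b\tau/t$. Hence $3b$ of them occur with probability at most $11\tau/t\le1/4$.
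\end{proof}

Let $\mathrm{UP}$ be the same procedure with the roles of the players exchanged. An \emph{attempt} computes $\mathrm{LOW}$ at the root and, independently, the minimum of $\mathrm{UP}$ over the children of the root. These two numbers enclose $v$, and we stop if they are equal. An attempt has mean cost at most $2b(48tb)^{h/2}$. For $t\ge44\tau$ it succeeds with probability at least $1/4$.

In attempt number $r=0,1,\dots$ choose $t$ so that $t^{h/2}=(6/5)^r$. This requires no knowledge of $\tau$. Since $(6/5)(3/4)<1$, the total mean cost is
\begin{equation}\label{uptree}
O\bigl(b\,(2112\,\tau b)^{h/2}\bigr).
\end{equation}

For a lower bound, put 0 on every leaf whose path contains a move of MAX with a label greater than $\tau$. Put arbitrary zeros and ones on the other $N=(\tau b)^{h/2}$ leaves. All these trees have $\tau$ killers. Indeed, MAX needs only the first $\tau$ labels. At a node of MAX, all but $\tau$ of the moves lead to subtrees of zeros, where MIN may repeat one of its other replies. The value is a read-once AND--OR formula of depth at most $h$ in $N$ variables. Heiman, Newman and Wigderson \cite{hnw} proved that every zero-error randomized algorithm for such a formula reads $\Omega(N/2^h)$ variables, in the mean, on some input. So every algorithm has worst-case cost
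\begin{equation}\label{lowtree}
\Omega\bigl((\tau b/4)^{h/2}\bigr)
\end{equation}
on trees with $\tau$ killers.

\section{Results}\label{results}

Below, $c$ and $C$ are positive absolute constants. As before, algorithms never err, and $M(A)$ is the mean number of elements read by the algorithm of Section~\ref{alg}, which is given only $n$ and $k$.

Our main result follows from (\ref{up1}), (\ref{lowk}) and Lemma \ref{lowphi}. We also use the monotonicity of $\Phi$, the bound $\Phi\ge n+k$, and the fact that $x\log(2+nk/x)$ increases with $x$.

\begin{theorem}\label{t1}
For every $n\times k$ pattern $P$, with $\Phi$ defined by \textup{(\ref{lam})} and \textup{(\ref{phi})},
$$
c\,\Phi\le Q(P)\le C\,\Phi\log\Bigl(2+\frac{nk}\Phi\Bigr).
$$
The upper bound also holds for $M(A)$, for every real matrix $A$ whose pattern is $\succeq P$. In particular, for all such matrices,
$$
M(A)\le C\,Q(P)\log\bigl(2+\min(n,k)\bigr).
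$$
\end{theorem}

Formula (\ref{up2}) and Lemma \ref{lowsigma} give a bound without a logarithm.

\begin{theorem}\label{t2}
Let $A$ be a real matrix with pattern $P$. Let $M_{\rm best}(A)$ be the cost of the usual min-max algorithm under the best order of rows and the best common order of columns. Then
$$
M(A)\le C(\sigma+k\tau)\le C\bigl(M_{\rm best}(A)+k\tau\bigr),\qquad Q(P)\ge\sigma/8 .
$$
If $k\tau\le\sigma$, and in particular if $n\ge k^2$, then $Q(P)=\Theta(\sigma)$ and $M(A)=O(Q(P))$.
\end{theorem}

The term $k\tau$ cannot be avoided. Suppose that a set $R$ of $\tau$ rows have distinct singletons as their sets $S_i$. Then (\ref{lam}) gives $\lambda(R)\le\tau/k$, so $Q(P)\ge ck\tau$. If all columns refute the remaining rows, then $\sigma\le n+\tau^2$. For $n=k=\tau^2$ we have $\sigma\le2n$, while $Q(P)\ge cn^{3/2}$.

Suppose instead that all $n$ rows are divided as evenly as possible among the $\tau$ singletons. We still have $\Phi\ge k\tau$. The set of all rows has $\lambda<2n/\tau$, so also $\Phi\ge n\tau/2$. Together with $\sigma\le n\tau$ and Lemma \ref{det}, this proves the next theorem.

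\begin{theorem}\label{t3}
Let $\tau_0$ be an integer with $1\le\tau_0\le\min(n,k)$. On the $n\times k$ matrices with $\tau\le\tau_0$, the least worst-case cost of a randomized algorithm is $\Theta((n+k)\tau_0)$, and it is attained without knowledge of $\tau_0$. Every deterministic algorithm has worst-case cost at least $kn^{1-1/\tau_0}$ on these matrices.
\end{theorem}

For example, on square matrices refuted by two columns the randomized cost is linear, while any deterministic killer or history rule needs at least $n^{3/2}$ reads in the worst case.

The bounds (\ref{uptree}) and (\ref{lowtree}) give the result for trees.

\begin{theorem}\label{t4}
On $b$-ary game trees of even height $h\ge2$ that have $\tau$ killers, $1\le\tau\le b$, the least worst-case cost of a randomized algorithm lies between $c\,(\tau b/4)^{h/2}$ and $C\,b\,(2112\,\tau b)^{h/2}$. Thus, as $h\to\infty$, the lower and upper limits of its $h$-th root lie between $\frac12\sqrt{\tau b}$ and $46\sqrt{\tau b}$.
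\end{theorem}

Finally, both estimates of $Q$ in Theorem \ref{t1} are attained. The evenly divided pattern above has $Q=\Theta(\Phi)$. For the other end, take $\lfloor k^2/j^2\rfloor$ rows with the set $\{j\}$, for $j=1,\dots,k$. Then $n\le2k^2$ and $\sigma\ge\frac12k^2\ln k$. Given a set $R$ of $m$ rows, the columns $j\le\lceil4k^2/m\rceil\le6k^2/m$ refute at least $3m/4$ of them. For $\lambda_0=m^2/(24k^2)$ we therefore have $\sum_j(c_j(R)-\lambda_0)_+\ge m/2$. The sum of the squares is then at least $m^2/(4k)\ge k\lambda_0$, so $\lambda(R)\ge\lambda_0$. Hence $\Phi\le25k^2$, and Lemma \ref{lowsigma} gives $Q\ge c\,\Phi\log k$.

On this last pattern our algorithm is still optimal up to a constant, by Theorem \ref{t2}. We do not know whether a single algorithm can be within a constant factor of $Q(P)$ for all patterns.

\begin{thebibliography}{99}
\bibitem{cislo} J. Cis{\l}o, An analysis of the min-max algorithm, arXiv preprint, March 2011.
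\bibitem{km} D. E. Knuth, R. W. Moore, An analysis of alpha-beta pruning, Artificial Intelligence 6 (1975), 293--326.
\bibitem{pearl} J. Pearl, The solution for the branching factor of the alpha-beta pruning algorithm and its optimality, Comm. ACM 25 (1982), 559--564.
\bibitem{tarsi} M. Tarsi, Optimal search on some game trees, J. ACM 30 (1983), 389--396.
\bibitem{sw} M. Saks, A. Wigderson, Probabilistic Boolean decision trees and the complexity of evaluating game trees, FOCS 1986, 29--38.
\bibitem{an} S. G. Akl, M. M. Newborn, The principal continuation and the killer heuristic, ACM Annual Conference 1977, 466--473.
\bibitem{sch} J. Schaeffer, The history heuristic and alpha-beta search enhancements in practice, IEEE Trans. Pattern Anal. Mach. Intell. 11 (1989), 1203--1212.
\bibitem{bcf} D. Bienstock, F. Chung, M. Fredman, A. Sch\"affer, P. Shor, S. Suri, A note on finding a strict saddlepoint, Amer. Math. Monthly 98 (1991), 418--419.
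\bibitem{dhj} J. Dallant, F. Haagensen, R. Jacob, L. Kozma, S. Wild, An optimal randomized algorithm for finding the saddlepoint, arXiv:2401.06512.
\bibitem{dal} J. Dallant, An optimal deterministic algorithm for finding a strict saddlepoint, arXiv:2607.22312.
\bibitem{ddhv} F. Dragan, G. Ducoffe, M. Habib, L. Viennot, Certificates in P and subquadratic-time computation of radius, diameter, and all eccentricities in graphs, SODA 2025; arXiv:1803.04660.
\bibitem{flt} U. Feige, L. Lov\'asz, P. Tetali, Approximating min sum set cover, Algorithmica 40 (2004), 219--234.
\bibitem{flps} D. Fotakis, T. Lianeas, G. Piliouras, S. Skoulakis, Efficient online learning of optimal rankings: dimensionality reduction via gradient descent, arXiv:2011.02817.
\bibitem{gt} E. Gergatsouli, C. Tzamos, Online learning for min sum set cover and Pandora's box, arXiv:2202.04870.
\bibitem{abc} P. Afshani, J. Barbay, T. M. Chan, Instance-optimal geometric algorithms, J. ACM 64 (2017), article 3.
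\bibitem{gkn} T. Grossman, I. Komargodski, M. Naor, Instance complexity and unlabeled certificates in the decision tree model, ITCS 2020.
\bibitem{sto} G. C. Stockman, A minimax algorithm better than alpha-beta?, Artificial Intelligence 12 (1979), 179--196.
\bibitem{cla} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995), 488--499.
\bibitem{ab} J.-Y. Audibert, S. Bubeck, Minimax policies for adversarial and stochastic bandits, COLT 2009.
\bibitem{fos} D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, \'E. Tardos, Learning in games: robustness of fast convergence, NIPS 2016.
\bibitem{hnw} R. Heiman, I. Newman, A. Wigderson, On read-once threshold formulae and their randomized decision tree complexity, Theoret. Comput. Sci. 107 (1993), 63--76.
\end{thebibliography}

\end{document}
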